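\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Proving the improved Lyapunov inequality for coordinate descent\\ with one auxiliary point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Fercoq's Lyapunov inequality for randomized coordinate descent, for any number of blocks and any Lipschitz constants. The idea is to move the minimizer by the opposite of the step that the algorithm has just taken. This gives three one-line relations whose remainders cancel for every outcome of the draw. No global smoothness estimate, auxiliary function or cocoercivity lemma is needed. We also show that the coefficients of the inequality are the smallest possible.
\end{abstract}

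\section{Introduction}

Randomized coordinate descent~\cite{nesterov} minimizes a convex function by taking gradient steps on one of $d$ blocks of variables, drawn at random. Lu and Xiao~\cite{luxiao} analyzed it with a Lyapunov function that puts the weight $d$ on the objective gap and the weight $d/2$ on the squared distance to a minimizer. Taylor and Bach~\cite[Appendix~I]{taylorbach} studied Lyapunov functions of this type by performance estimation~\cite{droriteboulle}, where proofs take the form of weighted sums of inequalities.

By solving a saddle point problem numerically, Fercoq found that the first weight can be lowered to $d-1$, and he proved this for every $d$ in~\cite[Proposition~1]{fercoq}. His argument, the only earlier one that we know of, goes through the smoothness and cocoercivity of the full gradient.

In this paper, we prove the same inequality directly from the definitions. Our contribution is a choice of auxiliary point: if the algorithm goes from $x_0$ to $x_0-h$, we evaluate the objective at $x_*+h$, where $x_*$ is a minimizer. Bounding a function from both sides at a shifted minimizer is a known device, used for the full gradient method in~\cite{goujaud}. When the shift is the random step itself, all the estimates share a single remainder, which disappears before any expectation is taken.

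We first give the proof and compare it with earlier arguments. We then show on examples that neither its use of smoothness nor its coefficients leave room to spare. The proof does not depend on these examples.

\section{Notation}

We shall work in a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of Euclidean spaces. We write $x^{(i)}$ for the $i$th block of $x$, $U_i:\mathcal X_i\to\mathcal X$ for the canonical injection and $\nabla_i f(x)$ for the $i$th block of $\nabla f(x)$. Given $L_1,\dots,L_d>0$, we set $\|x\|_L^2=\sum_{i=1}^d L_i\|x^{(i)}\|^2$.

Let $\mathcal F$ be the class of convex differentiable functions $f:\mathcal X\to\mathbb R$ that have a minimizer and satisfy
\[
\|\nabla_i f(x+U_iv)-\nabla_i f(x)\|\le L_i\|v\|
\qquad \forall i,\ \forall x\in\mathcal X,\ \forall v\in\mathcal X_i\;.
\]
We denote by $x_*$ any minimizer of $f$. If $h$ is supported on block $i$, we have the usual Taylor bound
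\begin{equation}
f(x+h)-f(x)-\langle\nabla f(x),h\rangle
=\int_0^1\langle\nabla_i f(x+th)-\nabla_i f(x),h^{(i)}\rangle\,dt
\le\frac12\|h\|_L^2\;.
\label{eq:taylor}
\end{equation}
Starting from $x_0\in\mathcal X$, one iteration of the algorithm draws $I$ uniformly in $\{1,\dots,d\}$ and returns
\[
x_1=x_0-\frac1{L_I}U_I\nabla_I f(x_0)\;.
\]

\section{From one auxiliary point to the Lyapunov inequality}

\subsection{Shifting the minimizer by the random step}

The inequality of~\cite{fercoq} reads
\begin{equation}
\mathbb E\Big[(d-1)(f(x_1)-f(x_*))+\frac d2\|x_1-x_*\|_L^2\Big]
\le(d-2)(f(x_0)-f(x_*))+\frac d2\|x_0-x_*\|_L^2\;.
\label{eq:main}
\end{equation}

\begin{proposition}[Fercoq]
\label{prop:main}
Inequality~\eqref{eq:main} holds for every $d\ge1$, every $f\in\mathcal F$, every minimizer $x_*$ of $f$ and every $x_0\in\mathcal X$.
\end{proposition}

\begin{proof}
Let $g=\nabla f(x_0)$, $h=x_0-x_1=U_Ig^{(I)}/L_I$ and $\delta=\frac12\|h\|_L^2$, so that $\langle g,h\rangle=2\delta$. Then
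\begin{align}
f(x_1)&\le f(x_0)-\delta\;,\label{eq:a}\\
f(x_0)+\langle g,x_*-x_0\rangle+2\delta&\le f(x_*+h)\le f(x_*)+\delta\;,\label{eq:b}\\
\tfrac12\|x_1-x_*\|_L^2&=\tfrac12\|x_0-x_*\|_L^2+\langle U_Ig^{(I)},x_*-x_0\rangle+\delta\;.\label{eq:c}
\end{align}
Indeed, \eqref{eq:a} is~\eqref{eq:taylor} at $x_0$ with increment $-h$. In~\eqref{eq:b}, the first inequality is convexity and the second is~\eqref{eq:taylor} at $x_*$, where the gradient vanishes. Equality~\eqref{eq:c} is the expansion of the square.

Add the three lines with the nonnegative weights $d-1$, $1$ and $d$. Since $-(d-1)+1+d=2$, the terms in $\delta$ cancel and we get
\[
(d-1)f(x_1)+\frac d2\|x_1-x_*\|_L^2
\le(d-2)f(x_0)+f(x_*)+\frac d2\|x_0-x_*\|_L^2+\langle d\,U_Ig^{(I)}-g,x_*-x_0\rangle\;.
\]
The last term has mean zero because $I$ is uniform. Taking expectations and subtracting $(d-1)f(x_*)$ gives~\eqref{eq:main}.
\end{proof}

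\subsection{Comparison with earlier arguments}

The proof in~\cite{fercoq} also starts from convexity and~\eqref{eq:taylor}. Firstly, it uses Jensen's inequality to obtain a quadratic upper bound in all directions, with constant $d$. Secondly, it introduces the function $x\mapsto f(x)-\langle\nabla f(x_0),x-x_0\rangle$ and performs a full gradient step on it, which yields a cocoercivity inequality in the dual norm. Thirdly, it deduces that $\nabla f$ is Lipschitz continuous, a step that can be omitted. Finally, it rewrites the descent estimate with a three-point identity, takes the expectation and absorbs the leftover gradient norm by cocoercivity.

In the proof above, line~\eqref{eq:b} replaces the first three steps. Smoothness is only used along the block that was drawn, and the expectation of $\delta$ is never computed. The weights are also easy to interpret. The distance term costs $d\delta$ and the auxiliary point recovers $\delta$, so the descent of the objective has to pay for $(d-1)\delta$ only.

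The three relations are not new when taken separately. Lines~\eqref{eq:a} and~\eqref{eq:c} are standard~\cite{nesterov,luxiao}. The inequality between the two ends of~\eqref{eq:b} is a special case of coordinate-wise cocoercivity, see~\cite[Lemma~4]{konecny} and~\cite[Lemma~2.2]{kamri}. One could shorten the proof in~\cite{fercoq} by quoting that lemma, but this would move the work into a statement about arbitrary pairs of points, which is proved in~\cite{konecny} through an auxiliary function again.

The closest argument to ours is that of Goujaud, Taylor and Dieuleveut, who obtain the one-block version of~\eqref{eq:b} from convexity and a quadratic upper bound around the minimizers~\cite[Theorem~2.6]{goujaud}. The case $d=1$ of~\eqref{eq:main} is essentially the one-step estimate behind their Theorem~2.1. A minimizer is also shifted along one coordinate by Li and Sun~\cite[Lemma~3.1]{lisun}, in order to compare Moreau envelopes for the randomly permuted method.

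\section{Limits to further improvement}

\subsection{Smoothness at the current iterate is not enough}

Our proof uses convexity once and the Taylor bound twice, at $x_0$ and at $x_*$. The next example shows that~\eqref{eq:main} does not follow from convexity and the Taylor bound at $x_0$ alone.

\begin{example}
Let $d\ge2$, $\mathcal X_i=\mathbb R$ and $L_i=1$ for all $i$. Let $\psi(t)$ be equal to $0$ for $t\le0$, to $t^2$ for $0\le t\le\frac12$ and to $t-\frac14$ for $t\ge\frac12$. Since $\psi$ is convex, nondecreasing and differentiable, the function
\[
f(x)=\psi\Big(\sum_{i}x^{(i)}+\frac1{2(d-1)}\sum_{i<j}(x^{(i)}-x^{(j)})^2\Big)
\]
is convex and differentiable. Its minimum is $0$, attained at $x_*=0$. For $x_0=(1,\dots,1)$ and any canonical basis vector $e_i$, we have $f(x_0+te_i)=d-\frac14+t+\frac{t^2}2$ for all $t\in\mathbb R$. Hence~\eqref{eq:taylor} holds at $x_0$ and $x_1=x_0-e_I$. However, the left-hand side of~\eqref{eq:main} exceeds the right-hand side by
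\[
(d-1)\Big(d-\frac34\Big)+\frac{d(d-1)}2-(d-2)\Big(d-\frac14\Big)-\frac{d^2}2=\frac14\;.
\]
\end{example}

\subsection{Optimality of the coefficients}

The numerical experiment of~\cite{fercoq} takes $L_i=1$ and looks for $q_1,q_2\ge0$ such that
\begin{equation}
\mathbb E\big[q_1(f(x_1)-f(x_*))+q_2\|x_1-x_*\|_L^2\big]
\le(q_1-1)(f(x_0)-f(x_*))+q_2\|x_0-x_*\|_L^2\;.
\label{eq:q}
\end{equation}
It returns values close to $(d-1,d/2)$. To see that this pair is the smallest one, we use the Huber function as in~\cite{droriteboulle}, composed with the sum of the coordinates as in~\cite[Theorem~3.2]{kamri}.

\begin{proposition}
Let $\mathcal X_i=\mathbb R$ and $L_i=1$ for all $i$. If $q_1,q_2\ge0$ satisfy~\eqref{eq:q} for all $f\in\mathcal F$, all minimizers $x_*$ and all $x_0$, then $q_1\ge d-1$ and $q_2\ge d/2$.
\end{proposition}

\begin{proof}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise. The function $f(x)=H(\sum_i x^{(i)})$ belongs to $\mathcal F$ and $x_*=0$ is a minimizer. For $s\ge1$, take $x_0=\frac sd(1,\dots,1)$. Then $x_1=x_0-e_I$ and $\|x_1\|^2-\|x_0\|^2=1-2s/d$, so that~\eqref{eq:q} becomes
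\[
q_1H(s-1)+q_2\Big(1-\frac{2s}d\Big)\le(q_1-1)H(s)\;.
\]
Dividing by $s$ and letting $s\to+\infty$, we get $q_2\ge d/2$. For $d\ge2$, the choice $s=1$ then gives $q_1\ge1+2q_2(1-2/d)\ge d-1$. For $d=1$, the bound $q_1\ge0$ holds by assumption.
\end{proof}

\section{Conclusion}

In this paper, we obtained Fercoq's inequality, with its optimal coefficients, as a weighted sum of three elementary relations. The only point involved besides the iterates and the minimizer is $x_*+x_0-x_1$. Since it is a linear combination of these, it can be added to a performance estimation model, and it may help to find short proofs for other randomized methods.

\end{document}
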